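# ZEBRA: Wavelet Sparsity Without Mixing Error, and Where It Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-space model (SSM) built by the SaFARi method has no mixing error at any truncation level when its state matrix is lower triangular. The Legendre basis has this property but compresses jumps poorly. Wavelets compress jumps well but lack the property. We determine how far the two goals can be combined for orthonormal bases under the scaled measure.

We construct one basis with an exactly lower triangular matrix that attains the optimal $n$-term rate $n^{-\alpha}$, up to logarithms, on every Besov class $B^\alpha_{p,q}$ with $p\ge1$ and $\alpha>\max(0,1/p-1/2)$. For signals of bounded variation, this improves the Legendre rate $n^{-1/2}$ to nearly $n^{-1}$. We then prove that the threshold $p=1$ is sharp: for $p<1$, every orthonormal basis with a lower triangular matrix loses a power of $n$. We call the construction ZEBRA, for ZEro-mixing Basis for Rapid Approximation.

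## 1 Introduction

Online function approximation summarizes a growing signal by coefficients that are updated as data arrive. HiPPO (Gu et al., 2020) derived such updates for several classical bases. SaFARi (Babaei et al., 2025a) extended the derivation to general frames, which made the frame a design choice.

Babaei et al. give two criteria for this choice. The frame should represent the expected signals efficiently. Its state matrix should also be small above the diagonal, since those entries let discarded coefficients corrupt retained ones. They call this corruption *mixing error*, and they propose wavelets as a route to localized and sparse representations.

The criteria appear to conflict. A triangular matrix forces each basis function to be analytic on $(0,1]$, with a very restricted spectrum. We show that much of the sparsity of wavelets survives this restriction, and we find the point at which it stops.

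We make two contributions:

- **A sparse basis with no mixing.** ZEBRA has the triangular structure of scaled Legendre HiPPO (LegS). It matches the best possible $n$-term rates for all $p\ge1$ simultaneously, up to logarithms (Theorems 1 and 2).
- **A matching obstruction.** No triangular orthonormal basis attains the optimal exponent for any $p<1$. None has uniformly superpolynomial accuracy even on signals with a single jump (Theorems 3 and 4).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the construction, Section 5 the lower bounds, and Section 6 the computational cost. Section 7 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Scaled SaFARi and mixing error

Let $\Phi=(\phi_n)_{n\ge1}$ be an orthonormal basis of complex $L^2(0,1)$. Assume that each $\phi_n$ is locally absolutely continuous on $(0,1]$ and that $t\phi_n'\in L^2$. The scaled representation of a signal $u$ at time $T$ is $c_n(T)=\langle u(T\,\cdot),\phi_n\rangle$. Its SaFARi model is

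$$
\frac{d c}{dT}=-\frac1T Ac+\frac1T Bu(T),\qquad
A_{nm}=\delta_{nm}+\int_0^1 t\,\overline{\phi_n'(t)}\,\phi_m(t)\,dt,\qquad B_n=\overline{\phi_n(1)}. \tag{1}
$$

**Definition 1.** The basis $\Phi$ is *mixing-free* if $A_{nm}=0$ whenever $m>n$.

For such a basis and every $N$, the first $N$ true coefficients solve the $N$-state truncation of (1) exactly.

### 2.2 Limitations of existing bases

LegS is mixing-free. However, the odd-degree Legendre coefficients of $\mathbf 1_{[0,1/2]}$ have size of order $1/n$. Its best $n$-term error is therefore of order $n^{-1/2}$.

WaLRUS (Babaei et al., 2025b) and WaveSSM (Solozabal et al., 2026) use wavelet frames. The latter work proves a gap between the $n$-term rates of wavelets and Legendre polynomials on piecewise smooth signals. Those rates concern the true frame coefficients, which the truncated wavelet SSM does not compute exactly. Zhou et al. (2026) determine how many extra states are needed to recover prescribed coefficients exactly in discrete time. To our knowledge, no mixing-free basis was known to improve on $n^{-1/2}$ for bounded variation (BV).

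| Basis | Mixing-free | $n$-term error on BV | Optimal Besov exponent |
|---|---|---|---|
| Legendre | yes | no better than $n^{-1/2}$ | fails already at $p=1$ |
| Sufficiently regular wavelets | no | $n^{-1}$ | all $p>0$ |
| ZEBRA (§4) | yes | $O(n^{-1}\log^9 n)$ | all $p\ge1$ |
| Any mixing-free basis (§5) | yes | | never for $p<1$ |

*Table 1: Sparsity and mixing under the scaled measure.*

### 2.3 Related constructions

Mixing-free bases are the classical Müntz–Legendre systems with complex exponents (Borwein et al., 1994). After a transform, they become Malmquist–Takenaka systems (Takenaka, 1925). Fricain and Lefèvre (2017) develop this correspondence.

Pap (2011) and Coifman and Peyrière (2021) construct multiscale Malmquist–Takenaka systems. Their localization is in the variable of the Blaschke product, which is frequency in our setting. We need localization in time.

Polynomial wavelets (Fischer and Prestin, 1997) obtain time localization by changing coordinates within blocks of degrees. Applying such a change to LegS preserves exactness at the ends of blocks, but loses it at intermediate truncations.

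## 3 Mathematical Preliminaries

**Sparse approximation.** Let $\sigma_n(u;\Phi)$ be the least $L^2$ error in approximating $u$ by a combination of $n$ elements of $\Phi$. For $0<p,q\le\infty$, define

$$
\|u\|_{B^\alpha_{p,q}}=\|u\|_p+\Big\|\Big(2^{j\alpha}\sup_{0<h\le2^{-j}}\|\Delta_h^r u\|_{L^p(0,1-rh)}\Big)_{j\ge0}\Big\|_{\ell^q},
$$

where $\Delta^r_h$ is the difference of order $r=\lfloor\alpha\rfloor+1$. We always assume $\alpha>\max(0,1/p-1/2)$. The unit ball $\mathcal U^\alpha_{p,q}$ is then bounded in $L^2$. Smaller $p$ allows more concentrated irregularities, and BV embeds in $B^1_{1,\infty}$.

Suitable wavelet bases give $\sigma_n=O(n^{-\alpha})$ uniformly on this ball (DeVore, 1998). No orthonormal basis gives a larger exponent (Kashin, 1985; Donoho, 1993).

**Logarithmic time.** We identify $u\in L^2(0,1)$ isometrically with $f(s)=e^{-s/2}u(e^{-s})$ on $s>0$, extended by zero. We write $f_n$ for the function corresponding to $\phi_n$, and we use the transform $\hat f(\omega)=\int f(s)e^{i\omega s}ds$.

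**All-pass factors.** For $z=x+iy$ in the upper half-plane $\mathbb H$ and real $\omega$, put

$$
b_z(\omega)=\frac{\omega-z}{\omega-\bar z},\qquad g_z(\omega)=\frac{i\sqrt{2y}}{\omega-\bar z},\qquad P_z(\omega)=|g_z(\omega)|^2=\frac{2y}{|\omega-z|^2}.
$$

Then $|b_z|=1$ and $\int P_z=2\pi$. A finite product $\Theta=\prod b_z$ satisfies $\Theta'=i\tau_\Theta\Theta$, where $\tau_\Theta=\sum P_z$ is its *group delay*.

The following description is classical. Appendix A.1 proves it in our conventions.

**Lemma 1.** *Up to unimodular constants, every mixing-free basis has the form*

$$
\hat f_n=g_{z_n}\Theta_{n-1},\qquad \Theta_n=\prod_{m\le n}b_{z_m},\qquad z_n=x_n+iy_n\in\mathbb H. \tag{2}
$$

*Conversely, every such sequence defines an orthonormal system. Its first $n$ elements span a space containing $e^{-i\bar z_ms}$ for all $m\le n$, and*

$$
B_n=\sqrt{2y_n},\qquad A_{nn}=\tfrac12-iz_n,\qquad A_{nm}=B_nB_m\ \ (m<n),\qquad A_{nm}=0\ \ (m>n). \tag{3}
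$$

LegS corresponds to the zeros $\zeta_k=i(k-\frac12)$.

## 4 ZEBRA

### 4.1 Formulation

By (2), the magnitude of $\hat f_n$ depends on only one zero. Fine time localization must come from the phase of $\Theta_{n-1}$. If its group delay is nearly constant on a frequency band, that band is concentrated near one time. If the delay varies, the band spreads into a chirp.

We therefore keep the delay of every partial product close to a staircase that is constant on dyadic bands. The zeros are chosen in rounds. Round $k$ has three steps.

1. Append the Legendre zero $\zeta_k$.
2. Find a positive measure of zeros whose delay completes that of $\zeta_k$ to an exact staircase.
3. Add this measure to the remainder from earlier rounds. Replace it locally by a few atoms with the same low-order moments. Append each atom as often as the integer part of its weight, and carry the fractional parts forward.

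Appendices A.2 and A.3 specify these steps.

The construction draws on three known ideas. These are all-pass design through group delay (Abel and Smith, 2006), replacement of a Riesz measure by point masses (Yulmukhametov, 1985), and rounding with few fractional variables (Bárány and Grinberg, 1981). Here they yield a single infinite sequence of zeros whose every prefix has only polylogarithmic $L^1$ delay error.

### 4.2 Localization

**Theorem 1.** *There are a mixing-free basis $\Phi$ and an absolute constant $C$ with the following properties.*

*(a) Every polynomial of degree less than $k$ lies in the span of the first $Ck\log(2k)$ elements.*

*(b) For every interval $E\subset[0,1]$ and every $N\ge1$,*

$$
\sum_{n\le N}|\langle \mathbf 1_E,\phi_n\rangle|\le C|E|^{1/2}\log^8(2N).
$$

See Appendix A.4. Part (a) keeps the accuracy of LegS on smooth signals at the cost of a logarithmic factor in state size. Part (b) says that a pulse of any width, at any location, has a concentrated representation.

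### 4.3 Approximation rates

**Theorem 2.** *For the basis of Theorem 1, all $1\le p\le\infty$, $0<q\le\infty$ and $\alpha>\max(0,1/p-1/2)$,*

$$
\sup_{u\in\mathcal U^\alpha_{p,q}}\sigma_n(u;\Phi)\le C_{\alpha,p}\,n^{-\alpha}\log^{\alpha+8}(2n).
$$

See Appendix A.5. The same basis serves all these classes, and the exponent $\alpha$ is optimal among all orthonormal bases.

## 5 Limits of Mixing-Free Representations

Wavelets retain the rate $n^{-\alpha}$ when $p<1$. No choice or ordering of zeros does so.

**Theorem 3.** *Let $0<p<1$ and $\alpha>1/p-1/2$. There is $\delta=\delta(\alpha,p)>0$ such that, for every mixing-free basis $\Phi$ and every $0<q\le\infty$,*

$$
\limsup_{n\to\infty}\ n^{\alpha-\delta}\sup_{u\in\mathcal U^\alpha_{p,q}}\sigma_n(u;\Phi)=\infty.
$$

Together, Theorems 2 and 3 show that **a mixing-free basis can attain the rate $n^{-\alpha+o(1)}$ on $\mathcal U^\alpha_{p,q}$ if and only if $p\ge1$.**

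The obstruction is visible on a single jump. The Haar basis approximates every $\mathbf 1_{[0,a]}$ with $n$-term error $O(2^{-n/2})$.

**Theorem 4.** *There is an absolute constant $\lambda$ such that every mixing-free basis satisfies*

$$
\limsup_{n\to\infty}\ n^{\lambda}\sup_{0\le a\le1}\sigma_n(\mathbf 1_{[0,a]};\Phi)=\infty.
$$

Both theorems are proved in Appendices A.6 and A.7. The proofs examine the fraction of a wave packet that leaves the filter $\Theta_{n-1}$ by a fixed time. Excess sparsity forces this fraction to be near $0$ at some frequencies and large at others, with intermediate values only on a small set. It also bounds the Fourier coefficients of this fraction in $\ell^p$. For $p<1$, these properties are incompatible.

## 6 Computational Efficiency

By (3),

$$
(Ac)_n=A_{nn}c_n+B_n\sum_{m<n}B_mc_m .
$$

A running sum therefore applies $A$, or solves a system with matrix $I+hA$ for $h\ge0$, in $O(N)$ operations. Once the zeros are given, a bilinear update costs $O(N)$, as it does for LegS. Every eigenvalue of a truncation has real part greater than $1/2$.

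Theorem 2 counts significant coefficients, not states. Its proof selects the $n$ terms from polynomially many states, all of which must be updated. Its benefit is that thresholding the exact state gives a nearly optimal sparse description of the history.

## 7 Conclusions

For orthonormal bases under the scaled measure, the two design criteria of SaFARi are compatible, up to logarithms, on exactly the Besov classes with $p\ge1$. These include BV, where ZEBRA doubles the Legendre exponent.

We have not optimized the logarithmic powers or the constants $\delta$ and $\lambda$, and we make no claim about performance at practical state sizes. It remains open whether the logarithms can be removed, and what the best exponent is for $p<1$.

## A Appendix

Positive constants $c,C$ may change from line to line. They are absolute in A.2–A.4.

### A.1 Parametrization of mixing-free bases

**Proof of Lemma 1.** Triangularity and completeness give $t\phi_n'\in\operatorname{span}(\phi_1,\dots,\phi_n)$. In logarithmic time, $t\phi'$ becomes $-f'-f/2$. Differentiation on $(0,\infty)$ therefore acts triangularly on $f_1,\dots,f_n$. Write its diagonal entries as $-i\bar z_m$.

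The span is annihilated by $\prod_{m\le n}(d/ds+i\bar z_m)$, and by dimension it is the whole kernel. Square integrability forces $y_m>0$. The transforms of this kernel are the functions $P(\omega)/\prod_{m\le n}(\omega-\bar z_m)$ with $\deg P<n$.

The functions $g_{z_m}\Theta_{m-1}$, $m\le n$, lie in this space and have unit norm for $d\omega/2\pi$. They are orthogonal: a later one times the conjugate of an earlier one extends analytically to $\mathbb H$ and decays like $\omega^{-2}$. This proves (2) and the assertions about orthonormality and spans.

Finally, $b_z=1-\sqrt{2y}\,g_z$. With $B_m=\sqrt{2y_m}$, it follows that

$$
-i(\omega-\bar z_n)\hat f_n=B_n\Theta_{n-1}=B_n\Big(1-\sum_{m<n}B_m\hat f_m\Big). \tag{A.1}
$$

Thus $f_n(0+)=B_n$ and $f_n'=-i\bar z_nf_n-B_n\sum_{m<n}B_mf_m$ for $s>0$. Substitution in (1) gives (3). ∎

### A.2 An exact staircase delay

The *bands* are the intervals $I=\pm(2^j-1,2^{j+1}-1)$ for $j\ge0$. For $k\ge1$, define

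$$
r_k(I)=\min\big(|I|^{-1},\,k^{1/2}|I|^{-3/2}\big),\qquad h_k=\sum_I r_k(I)\mathbf 1_I .
$$

Then $\int h_k\le C\log(2k)$. As functions of $|I|$,

$$
|I|\,r_k(I)\ \text{is nonincreasing},\qquad |I|^{3/2}r_k(I)\ \text{is nondecreasing}. \tag{A.2}
$$

In particular, adjacent bands have comparable rates $r_k$.

For $x\in I$, put $d(x)=\operatorname{dist}(x,\partial I)$ and

$$
\eta(x)=\frac{d(x)}{\log_2^2(|I|/d(x))}\le d(x).
$$

Set $\eta=0$ at band endpoints.

**Lemma 2.** *There are absolute constants $K,c_0>0$ and positive measures $\mu_k$ carried by*

$$
\mathcal S=\bigcup_I\{x+iy:\ x\in I,\ c_0\eta(x)\le y\le|I|/4\}
$$

*such that, away from band endpoints,*

$$
P_{\zeta_k}(\omega)+\int P_z(\omega)\,d\mu_k(z)=Kh_k(\omega). \tag{A.3}
$$

**Proof.** Let $R_I=\bar I\times(0,|I|/4]$. Let $U$ be the Poisson extension of the bounded continuous function $h_k\eta$.

We first bound $U$ on the sides and top of $R_I$. For an endpoint $e$ of $I$,

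$$
\int\frac{h_k(x)\eta(x)}{(x-e)^2}\,dx\le Cr_k(I). \tag{A.4}
$$

The two bands ending at $e$ satisfy this bound because $\int_0^{1/2}dt/(t\log^2t)<\infty$. Any other band $I'$ is at distance at least $c\max(|I|,|I'|)$ from $e$. By (A.2), its contribution is at most

$$
\frac{Cr_k(I')|I'|^2}{\max(|I|,|I'|)^2}\le Cr_k(I)\left(\frac{\min(|I|,|I'|)}{\max(|I|,|I'|)}\right)^{1/2}.
$$

These bounds sum geometrically, which proves (A.4).

If $z$ lies on the side above $e$ or on the top, then $|z-e|\le5\operatorname{Im}z$. Hence $|x-e|\le6|x-z|$ for all real $x$, and (A.4) gives $U(z)\le C_1r_k(I)\operatorname{Im}z$.

The Green function of $\mathbb H$ is

$$
G(w,z)=\tfrac12\log\Big(1+\frac{4\operatorname{Im}w\operatorname{Im}z}{|w-z|^2}\Big).
$$

We have $\operatorname{dist}(\zeta_k,R_I)\ge c(k+|I|)$ and $k/(k+|I|)^2\le r_k(I)$. After enlarging $C_1$, it follows that $G(z,\zeta_k)\le C_1r_k(I)\operatorname{Im}z$ throughout $R_I$.

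Take $K=3C_1$ and define

$$
H_I(z)=Kr_k(I)\operatorname{Im}z-G(z,\zeta_k).
$$

This function is positive and harmonic on $R_I$. It strictly exceeds $U$ on the sides and top. Set $v=\min(U,H_I)$ on each $R_I$, and $v=U$ elsewhere. Then $v=U$ near all sides and tops, so $v$ is continuous and superharmonic on $\mathbb H$.

The function $v$ is bounded and nonnegative. It tends to zero at every real point: use $v\le H_I$ inside a band and $v\le U$ at endpoints. Its greatest harmonic minorant is therefore zero. The Riesz decomposition writes a nonnegative superharmonic function as this minorant plus a Green potential (Armitage and Gardiner, 2001). Hence $v=\int G(\cdot,z)\,d\mu_k(z)$, with $\mu_k\ge0$ carried by the sets $\{U=H_I\}\cap R_I$.

On $[x-d(x)/2,x+d(x)/2]$ we have $\eta\ge\eta(x)/8$. Thus $U(x+iy)\ge cr_k(I)\eta(x)$ whenever $y\le\eta(x)$. Since $H_I\le Kr_k(I)y$, the equality $U=H_I$ forces $y\ge c_0\eta(x)$. This proves the support assertion.

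Near each $\omega\in I$ we have $v=H_I$, and the support of $\mu_k$ stays away from $\omega$. On that support, $G(\omega+it,z)/(tP_z(\omega))\to1$ uniformly as $t\downarrow0$. Dividing $v=H_I$ by $t$ and taking the limit gives (A.3). ∎

Integrating (A.3) gives $1+\mu_k(\mathbb H)\le C\log(2k)$.

### A.3 Rounding to a sequence of zeros

A *cell* of depth $m\ge3$ over $I$ is a square $Q=J\times(|J|,2|J|]$ that meets $\mathcal S$, where $J$ is a half-open dyadic subinterval of $I$ of length $2^{-m}|I|$. The cells are disjoint and cover $\mathcal S$. We need two facts:

$$
\#\{\text{cells of depth }m\text{ over }I\}\le Cm^2,\qquad \mu_k(Q)\le C|J|r_k(I). \tag{A.5}
$$

For the first, some $x\in J$ has $c_0\eta(x)\le2|J|$. Either $d(x)\le|J|$, or $\log_2(|I|/d(x))\le m$ and so $d(x)\le Cm^2|J|$.

For the second, integrate (A.3) over the concentric interval $5J$. This interval meets only $I$ and its neighbors, and $\int_{5J}P_z\ge\pi$ for all $z\in Q$.

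Write $\ell_k=\log_2(2k)$. Call a cell *active in round $k$* if $|I|\le k^3$ and $2^m\le k^2$. There are at most $C\ell_k^4$ active cells, and an active cell stays active. By (A.5), the mass of $\mu_1+\dots+\mu_k$ on inactive cells is at most

$$
Ck\sum_{|I|>k^3}(k/|I|)^{1/2}+Ck\ell_k\sum_{2^m>k^2}m^22^{-m}\le C. \tag{A.6}
$$

We use Tchakaloff's theorem in the following form (Bayer and Teichmann, 2006). Given a finite positive measure on a Borel set and $D$ bounded real Borel functions, some positive measure with at most $D$ atoms in that set gives the same integrals.

**The sequence.** Start with remainder $\nu_0=0$, and let $D_k=\lceil2\ell_k\rceil$. In round $k$:

1. Append $\zeta_k$.
2. On each active cell, replace $\nu_{k-1}+\mu_k$ by a positive measure with at most $2D_k$ atoms and the same integrals of $1,z,\dots,z^{D_k-1}$.
3. Append each of these atoms as many times as the integer part of its weight.

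The new remainder $\nu_k$ consists of the fractional parts and the untouched mass on inactive cells. ZEBRA is the system (2) for the resulting sequence. By construction and (A.6),

$$
\nu_k(Q)\le C\ell_k\ \text{ for every cell},\qquad \nu_k(\mathbb H)\le C\ell_k^5. \tag{A.7}
$$

**Lemma 3.** *The first $k$ rounds produce between $k$ and $Ck\ell_k$ zeros, all of modulus at most $Ck^3$. Put $\tau_k(I)=K\sum_{j\le k}r_j(I)$. If $z_n$ is produced in round $k$, then*

$$
\sum_I\int_I|\tau_{\Theta_{n-1}}(\omega)-\tau_k(I)|\,d\omega\le C\ell_k^5 .
$$

**Proof.** The replacements preserve mass and stay within active cells. This gives the first assertion.

Let $z_Q$ be the center of $Q$. For $z\in Q$ we have $|z-z_Q|\le\frac12\operatorname{Im}z_Q$ and

$$
P_z(\omega)=2\operatorname{Im}\sum_{j\ge0}\frac{(z-z_Q)^j}{(\omega-z_Q)^{j+1}} .
$$

The terms with $j\ge D_k$ have total $L^1(d\omega)$ norm at most $4\pi2^{-D_k}$. The replacements in round $k$ therefore change the delay in $L^1$ by at most $C2^{-D_k}\ell_k^5\le C\ell_k^5/k^2$. These errors have a bounded sum.

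By (A.3), the delay of all zeros through round $k$, plus $\int P_z\,d\nu_k$, is thus within $C$ of $K\sum_{j\le k}h_j$ in $L^1$. Removing $\nu_k$ costs at most $C\ell_k^5$. Round $k$ contains at most $1+\nu_{k-1}(\mathbb H)+\mu_k(\mathbb H)\le C\ell_k^5$ zeros, and removing each costs $2\pi$. ∎

### A.4 Localization of ZEBRA

**Proof of Theorem 1.** The zero $\zeta_k$ puts $t^{k-1}$ in the span. Lemmas 1 and 3 give (a), completeness and triangularity.

For (b), we may assume that $N$ is large. By continuity, we may also take $E=[e^{-s_1-h},e^{-s_1}]$ with $0<h<\infty$. Put $\ell=\ell_N$. The function $f$ corresponding to $|E|^{-1/2}\mathbf 1_E$ has transform

$$
\hat f(\omega)=e^{i\omega s_1}(1-e^{-h})^{-1/2}\int_0^he^{(i\omega-1/2)s}ds .
$$

On each band $I$, this is a sum of at most two terms $e^{i\omega s}a(\omega)$ with

$$
|a|+|I||a'|\le C|I|^{-1/2}.
$$

If $h|I|\le1$, use the formula as it stands. Otherwise, evaluate the integral and use $|i\omega-\frac12|\ge c|I|$.

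The first $N$ zeros occur within $N$ rounds, so they have modulus at most $CN^3$. By Cauchy–Schwarz, the bands with $|I|>N^6$ together contribute at most $CN^{-3/2}$ to each coefficient. Only $O(\ell)$ bands remain. It suffices to fix one band $I$ and one term, and prove

$$
\sum_{n\le N}|d_n|\le C\ell^7,\qquad d_n=\int_Ie^{-i\omega s}\,\bar a\,g_{z_n}\Theta_{n-1}\,d\omega. \tag{A.8}
$$

*One coefficient.* Abbreviate $r_k=r_k(I)$ and $\tau_k=\tau_k(I)$. Let $\Gamma(z)=\sqrt{2\operatorname{Im}z}/\operatorname{dist}(z,I)$, and let $\Gamma(Q)$ be its supremum on $Q$.

The supremum and variation of $g_z$ on $I$ are at most $C\Gamma(z)$. If $z_n$ belongs to round $k\le N$, Lemma 3 bounds the variation of $e^{-i\omega\tau_k}\Theta_{n-1}$ on $I$ by $C\ell^5$. Cauchy–Schwarz and integration by parts give

$$
|d_n|\le C\min\Big(1,\frac{\ell^5|I|^{-1/2}\Gamma(z_n)}{|s-\tau_k|}\Big). \tag{A.9}
$$

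*Summing within cells.* Let $F_Q(k)$ be the minimum in (A.9) with $\Gamma(Q)$ in place of $\Gamma(z_n)$. Since $\tau_k$ increases, this sequence has total variation at most $2$.

Round $k$ produces exactly $\mu_k(Q)+\nu_{k-1}(Q)-\nu_k(Q)$ zeros in $Q$. Summation by parts and (A.7) bound their total contribution over $N$ rounds by

$$
C\sum_{k\le N}\mu_k(Q)F_Q(k)+C\ell.
$$

Now sum over the cells active in round $N$ and include the zeros $\zeta_k$. Using $1+\mu_k(\mathbb H)\le C\ell$, we obtain

$$
\sum_{n\le N}|d_n|\le C\ell^5+C\sum_{k\le N}\min\Big(\ell,\frac{\ell^5|I|^{-1/2}X_k}{|s-\tau_k|}\Big),\qquad X_k=\Gamma(\zeta_k)+\sum_Q\mu_k(Q)\Gamma(Q). \tag{A.10}
$$

*Bounding $X_k$.* Each of the following contributes at most $C|I|^{1/2}r_k$.

- The Legendre zero, because $\Gamma(\zeta_k)\le C\sqrt k/(k+|I|)$.
- All cells over $I$ or an adjacent band. Here $\Gamma(Q)\le C|J|^{-1/2}$, so (A.5) leads to the convergent series $\sum m^22^{-m/2}$.
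- All cells over any one other band $I'$. Their mass is at most $C|I'|r_k(I')$, and $\Gamma\le C|I'|^{1/2}/\max(|I|,|I'|)$ on them. The bound follows from (A.2).

There are $O(\ell)$ bands with active cells, so $X_k\le C\ell|I|^{1/2}r_k$.

*Summing over rounds.* The rates $r_j$ are nondecreasing, and $r_j\ge r_k/\sqrt2$ for $j\ge k/2$. Hence $|\tau_k-\tau_{k'}|\ge c|k-k'|r_k$ for all $k,k'$. If $k_0\le N$ minimizes $|s-\tau_{k_0}|$, then

$$
|s-\tau_k|\ge\tfrac12|\tau_k-\tau_{k_0}|\ge c|k-k_0|r_k .
$$

The right side of (A.10) is therefore at most $C\ell^6\sum_{k\le N}(1+|k-k_0|)^{-1}\le C\ell^7$. This proves (A.8). ∎

### A.5 Besov rates

**Proof of Theorem 2.** By the elementary embeddings, it suffices to treat $1\le p\le2$ and $q=\infty$. Put $\kappa=\alpha+\frac12-\frac1p\in(0,\alpha]$.

We use two standard facts (DeVore and Sharpley, 1993; Meyer, 1992). Each $u\in\mathcal U^\alpha_{p,\infty}$ extends to $\mathbb R$ with bounded Besov and $L^2$ norms. The coefficients of the extension in the orthonormal Meyer basis satisfy $\|(d_{jk})_k\|_p\le C2^{-j\kappa}$ for $j\ge0$.

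The Meyer wavelet $\psi$ is a Schwartz function. Almost everywhere,

$$
\psi=-\int_0^\infty\psi'(a)\mathbf 1_{[0,a]}\,da+\int_{-\infty}^0\psi'(a)\mathbf 1_{[a,0]}\,da,
$$

and $\int|\psi'(a)||a|^{1/2}da<\infty$. By rescaling and Theorem 1(b), every wavelet $\psi_{jk}$, restricted to $[0,1]$, satisfies $\sum_{m\le N}|\langle\psi_{jk},\phi_m\rangle|\le C\ell_N^8$.

The map from wavelet coefficients to the first $N$ ZEBRA coefficients thus has norm at most $C\ell_N^8$ on $\ell^1$. It has norm at most $1$ on $\ell^2$. By Riesz–Thorin, its norm on $\ell^p$ is at most $C\ell_N^8$.

For $j_0\ge1$, write $u=v+w$, where $w$ contains the levels $j\ge j_0$. The coefficients of $w$ have $\ell^p$ norm at most $C2^{-j_0\kappa}$. The function $v$ has bounded $L^2$ norm and spectrum in $[-C2^{j_0},C2^{j_0}]$, so $\|v^{(l)}\|_\infty\le C(C2^{j_0})^{l+1/2}$.

For a large constant $C'$, a Taylor polynomial of degree $C'2^{j_0}$ therefore approximates $v$ on $[0,1]$ within $C2^{-2^{j_0}}$. By Theorem 1(a), this polynomial lies in the span of the first $C_2j_02^{j_0}$ basis elements. In particular, for all $N\ge2$,

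$$
\Big(\sum_{m>N}|\langle u,\phi_m\rangle|^2\Big)^{1/2}\le C(N/\log N)^{-\kappa}. \tag{A.11}
$$

For large $n$, take $N=\lceil n^{2\alpha/\kappa}\rceil$, so that (A.11) is $O(n^{-\alpha})$. Choose $j_0$ maximal with $C_2j_02^{j_0}\le n/2$. Retain the polynomial and the $\lfloor n/2\rfloor$ largest of the first $N$ coefficients of $w$.

Discarding all but the largest $k$ entries of a sequence leaves $\ell^2$ norm at most $k^{1/2-1/p}$ times its $\ell^p$ norm. The total error is therefore at most

$$
Cn^{-\alpha}+Cn^{1/2-1/p}(\log n)^8(n/\log n)^{-\kappa}\le Cn^{-\alpha}(\log n)^{\alpha+8}.\qquad∎
$$

### A.6 The obstruction below $p=1$

Fix a mixing-free basis and an integer $M\ge2$. For $R\ge1$ and integers $0\le k\le3R$, let $J_k=[(k-1)/R,(k+1)/R]$. Define

$$
a^R_{m,k}=\sup\big\{|\langle f_m,\psi\rangle|:\ \psi\in C^\infty(\mathbb R),\ \operatorname{supp}\psi\subset J_k,\ \|\psi^{(l)}\|_\infty\le R^{l+1/2}\ \ (0\le l\le M)\big\},
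$$

and write $a_m^R=(a^R_{m,k})_k$.

**Proposition.** *Given $0<\rho_0\le p<1$, there is $\varepsilon=\varepsilon(\rho_0,p)>0$ such that the estimate*

$$
\sum_m\|a_m^R\|_p^\rho\le CR^{1+\varepsilon}\qquad\text{for all }R\ge1 \tag{A.12}
$$

*fails for every mixing-free basis, every $\rho\in[\rho_0,p]$, every $M\ge2$ and every $C$.*

**Proof.** Assume (A.12). Let $\Omega$ be large, and put $Y=\Omega^{1/2}$ and $\Lambda=\Omega^{1/4}$. Constants in exponents written $O(\varepsilon)$ depend only on $\rho_0$ and $p$. Other constants are independent of $\Omega$.

Fix three real smooth compactly supported functions:

- $\gamma$, supported in $(0,1)$, with $\|\gamma\|_2=1$;
- $\chi_0$, supported in $(-1,1)$, whose integer translates sum to $1$;
- $\chi$, supported in $(-2,2)$, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$.

Define

$$
\gamma_x(s)=\Lambda^{1/2}\gamma(\Lambda s)e^{-ixs},\qquad \mathcal E_m(R,S)=\int_{|x|\le R}\int_0^S|\gamma_x*f_m(s)|^2\,ds\,dx .
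$$

Plancherel's theorem gives $\mathcal E_m\le2\pi$.

**Step 1: Two coefficient estimates.** First,

$$
\mathcal E_m(2R,2)\le C\|a_m^R\|_2^2\qquad(R\ge\Lambda). \tag{A.13}
$$

Take $b$ of unit $L^2$ norm on $[-2R,2R]\times[0,2]$, and set $V(t)=\iint b(x,s)\overline{\gamma_x(s-t)}\,dx\,ds$. Applying Plancherel's theorem with the windows $\gamma,\gamma',\dots$ gives $\|V^{(l)}\|_2\le C_lR^l$.

By the Sobolev inequality, $\chi_0(Rt-k)V(t)$ is $v_k$ times a test function admissible for $a^R_{m,k}$, where

$$
v_k^2\le C\sum_{l\le M+1}R^{-2l}\|V^{(l)}\|_{L^2(J_k)}^2 .
$$

Hence $\sum v_k^2\le C$ and $|\langle f_m,V\rangle|\le C\|a_m^R\|_2$. Taking the supremum over $b$ proves (A.13).

Second,

$$
\|a_m^\Omega\|_\infty\le C\min\big(y_m/\Omega,\ \Omega/|z_m|\big)^{1/4}. \tag{A.14}
$$

Indeed, $|\hat f_m|=|g_{z_m}|$, and admissible test functions satisfy $|\hat\psi|\le C\Omega^{-1/2}(1+|\omega|/\Omega)^{-2}$. Hölder's inequality and $\|g_z\|_{4/3}=Cy^{1/4}$ give the first bound.

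The second is trivial if $|z_m|\le\Omega$. Otherwise, use $|g_{z_m}|\le C|z_m|^{-1/2}$ on $|\omega|\le|z_m|/2$, and Cauchy–Schwarz elsewhere. This gives the stronger bound $C(\Omega/|z_m|)^{1/2}$.

**Step 2: Choosing an index.** For $s\ge1/\Lambda$, completeness gives $\sum_m|\gamma_x*f_m(s)|^2=1$. Thus $\sum_m\mathcal E_m(\Omega,1)\ge\Omega$.

If $\mathcal E_m(\Omega,1)<\Omega^{-4\varepsilon}$, then (A.13) gives

$$
\mathcal E_m(\Omega,1)\le\Omega^{-2\varepsilon}\mathcal E_m(\Omega,1)^{\rho/2}\le C\Omega^{-2\varepsilon}\|a_m^\Omega\|_p^\rho .
$$

Such indices contribute only $O(\Omega^{1-\varepsilon})$ in total, so there are at least $c\Omega$ other indices. Apply Markov's inequality to (A.12) at scales $\Omega$ and $Y$. It gives an index $n$ with

$$
\mathcal E_n(\Omega,1)\ge\Omega^{-4\varepsilon},\qquad \|a_n^\Omega\|_p^\rho\le C\Omega^\varepsilon,\qquad \|a_n^Y\|_p^\rho\le C\Omega^{(\varepsilon-1)/2}. \tag{A.15}
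$$

Since $\|a\|_2^2\le\|a\|_\infty\|a\|_p$, we have $\|a_n^\Omega\|_\infty\ge\Omega^{-O(\varepsilon)}$. By (A.14),

$$
\Omega^{1-O(\varepsilon)}\le y_n\le|z_n|\le\Omega^{1+O(\varepsilon)}. \tag{A.16}
$$

**Step 3: Comparing low and high frequencies.** For a finite product $\Theta$ of factors $b_z$, let $\beta_x^\Theta$ have transform $\Theta\hat\gamma_x$. It has unit norm and is supported in $s\ge0$. Put

$$
e_\Theta(x,s)=\int_0^s|\beta_x^\Theta(t)|^2dt\in[0,1].
$$

This function is continuous in $x$ and nondecreasing in $s$. For $\Theta=\Theta_{n-1}$, write simply $e$ and $\beta_x$.

The inequality $|g_z(\omega)-g_z(x)|\le|g_z(x)||\omega-x|/y$ gives

$$
\|\gamma_x*f_n-g_{z_n}(x)\beta_x\|_2\le C|g_{z_n}(x)|\Lambda/y_n .
$$

For small $\varepsilon$, it follows from (A.16) that

$$
\int_0^S|\gamma_x*f_n|^2=P_{z_n}(x)\big(e(x,S)+O(\Omega^{-1/2})\big).
$$

Also, $P_{z_n}(x)=\Omega^{-1+O(\varepsilon)}$ for $|x|\le\Omega$. By (A.13) and (A.15), $\mathcal E_n(Y,2)\le C\Omega^{\varepsilon-1}$. Combining these facts with the first bound in (A.15) yields

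$$
\frac1{2Y}\int_{|x|\le Y}e(x,2)\,dx\le\Omega^{-1/2+O(\varepsilon)},\qquad \int_{|x|\le\Omega}e(x,1)\,dx\ge\Omega^{1-O(\varepsilon)}. \tag{A.17}
$$

**Step 4: Intermediate values of $e$ are rare.** Let $W$ be the product of the factors $b_{z_m}$ with $m<n$ and $y_m>Y$. We first compare $e$ with $e_W$.

Suppose $\beta\in L^2(0,\infty)$ and $\hat v=g_z\hat\beta$. Then $v'=-i\bar zv+\sqrt{2y}\,\beta$ and $v(0)=0$. Filtering $\beta$ by $b_z$ produces $\tilde\beta=\beta-\sqrt{2y}\,v$. Differentiating $|v|^2$ gives

$$
\int_0^s|\beta|^2-\int_0^s|\tilde\beta|^2=|v(s)|^2. \tag{A.18}
$$

In particular, such filtering cannot increase energy on $[0,2]$.

Restore the omitted factors to $W$ in their original order. By (A.18), $e_W-e$ is a sum of terms $|v_m(s)|^2$, one for each omitted index. Here $v_m$ is $\gamma_x*f_m$ filtered by the factors of $W$ with index greater than $m$. Therefore

$$
\int_{|x|\le2\Omega}\int_0^2|e_W-e|\,ds\,dx\le\sum_{y_m\le Y}\mathcal E_m(2\Omega,2)
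\le C\sum_{y_m\le Y}\big(\|a_m^\Omega\|_\infty\|a_m^\Omega\|_p\big)^\rho\le C\Omega^{1+\varepsilon-\rho/8}. \tag{A.19}
$$

We used $\mathcal E_m\le C\mathcal E_m^\rho$ and (A.12)–(A.14).

Now put $\tau=\tau_W$. Every zero of $W$ has height greater than $Y$, so

$$
|\tau(\omega)-\tau(x)|\le\tau(x)\Big(\frac{2|\omega-x|}Y+\frac{|\omega-x|^2}{Y^2}\Big).
$$

The transform of $(s-\tau(x))\beta_x^W(s)$ is $W\big((\tau-\tau(x))\hat\gamma_x-i\hat\gamma_x'\big)$. Since $Y=\Lambda^2$, its norm is at most $C(1+\tau(x))/\Lambda$. A random variable $Z$ with density $|\beta_x^W|^2$ thus satisfies

$$
\mathbb E|Z-\tau(x)|\le C(1+\tau(x))/\Lambda.
$$

Its distribution function is $e_W(x,\cdot)$. If $\tau(x)\le4$, then $\int e_W(1-e_W)\,ds\le\mathbb E|Z-\tau(x)|\le C/\Lambda$. If $\tau(x)>4$, Markov's inequality gives $e_W(x,2)\le C/\Lambda$. In both cases, $\int_1^2e_W(1-e_W)\,ds\le C/\Lambda$.

Together with (A.19), this gives a time $s_*\in[1,2]$ such that $e_*(x)=e(x,s_*)$ satisfies

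$$
\int_{|x|\le2\Omega}e_*(1-e_*)\,dx\le C\Omega^{1+\varepsilon-\rho/8}. \tag{A.20}
$$

For small $\varepsilon$, the first part of (A.17) shows that $e_*<1/2$ somewhere in $[-\Omega,\Omega]$. If $e_*\le1/2$ throughout that interval, then $e_*\le2e_*(1-e_*)$ there, and (A.20) contradicts the second part of (A.17). By continuity,

$$
e_*(x_*)=\tfrac12\quad\text{for some }|x_*|\le\Omega. \tag{A.21}
$$

**Step 5: The Fourier coefficients of $e_*$ are sparse.** For a $2\pi$-periodic function $F$, let $[F]_p$ be the $\ell^p$ quasi-norm of its Fourier coefficients. Define $F(\xi)=\chi(\xi)e_*(\Omega\xi)$ on $[-\pi,\pi]$. We claim that

$$
[F]_p\le\Omega^{O(\varepsilon)}. \tag{A.22}
$$

By (A.1), the distribution $D=(f_n'+i\bar z_nf_n)/\sqrt{2y_n}$ has transform $\Theta_{n-1}$. Here the derivative is taken on all of $\mathbb R$. Thus $\beta_x=\gamma_x*D$. For $0\le s\le2$, a partition of unity gives

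$$
e^{i\Omega\xi s}\beta_{\Omega\xi}(s)=\sum_{0\le k\le3\Omega}e^{ik\xi}m_k(\xi,s),
$$

where

$$
m_k(\xi,s)=\Lambda^{1/2}D\big[t\mapsto\chi_0(\Omega t-k)\,\gamma(\Lambda(s-t))\,e^{i\xi(\Omega t-k)}\big].
$$

Set $w_k=(\Omega+|z_n|)(\Omega y_n)^{-1/2}a^\Omega_{n,k}$. By (A.15) and (A.16), $\|w\|_p\le\Omega^{O(\varepsilon)}$.

For $|\xi|\le\pi$, the displayed test function and each of its $\xi$-derivatives have $j$-th $t$-derivative $O(\Omega^j)$. The definition of $a^\Omega_{n,k}$ therefore gives $|\partial_\xi^lm_k|\le C_l\Lambda^{1/2}w_k$. Moreover, $m_k$ vanishes outside an $s$-interval of length $3/\Lambda$. Squaring the expansion and integrating over $[0,s_*]$, we find

$$
F(\xi)=\sum_{k,k'}e^{i(k-k')\xi}\chi(\xi)m_{kk'}(\xi),\qquad |m_{kk'}^{(l)}|\le C_lw_kw_{k'} .
$$

The Fourier coefficients of $\chi m_{kk'}$ are at most $C_lw_kw_{k'}(1+|j|)^{-l}$. Choosing $lp>1$ gives $[F]_p^p\le C\|w\|_p^{2p}$, which proves (A.22).

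**Step 6: Contradiction.** Put

$$
H(\xi)=F(\xi)\big(\chi(\xi)-F(\xi)\big)=\chi(\xi)^2e_*(\Omega\xi)\big(1-e_*(\Omega\xi)\big).
$$

For $p\le1$, the quasi-norm $[\,\cdot\,]_p$ is submultiplicative. Hence $[H]_p\le\Omega^{O(\varepsilon)}$. By (A.20), every Fourier coefficient of $H$ has modulus at most $C\Omega^{\varepsilon-\rho/8}$. Now (A.21) gives

$$
\tfrac14=H(x_*/\Omega)\le[H]_1\le[H]_p^p\,[H]_\infty^{1-p}\le\Omega^{O(\varepsilon)-(1-p)\rho_0/8}.
$$

Choose $\varepsilon$ small enough, in terms of $\rho_0$ and $p$, that this exponent is negative. Letting $\Omega\to\infty$ gives a contradiction. ∎

### A.7 Lower bounds on approximation

We first reduce (A.12) to fixed test signals. For $j\in\mathbb Z$, let $u_{j,k}$ be the signal whose logarithmic-time version on $s>0$ is

$$
R^{1/2}\chi(Rs-k)e^{ij(Rs-k)}.
$$

It is smooth on $[0,1]$ and is supported in an interval of length $O(1/R)$ inside $[e^{-5},1]$. Its derivatives satisfy

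$$
\|u_{j,k}^{(l)}\|_\infty\le C_l(1+|j|)^lR^{l+1/2}. \tag{A.23}
$$

Expand a test function for $a^R_{m,k}$ in a Fourier series in $Rs-k\in[-\pi,\pi]$, and multiply by $\chi(Rs-k)$. This expresses it in terms of the functions above, with coefficients $O((1+|j|)^{-M})$. For $\rho\le p\le1$, subadditivity gives

$$
\sum_m\|a_m^R\|_p^\rho\le C\sum_j(1+|j|)^{-M\rho}S_j,\qquad S_j=\sum_m\Big(\sum_k|\langle u_{j,k},\phi_m\rangle|^p\Big)^{\rho/p}. \tag{A.24}
$$

We also use the elementary fact that the $2n$-th largest coefficient of $u$ has modulus at most $\sigma_n(u;\Phi)/\sqrt n$.

**Proof of Theorem 3.** Put $\kappa=\alpha+\frac12-\frac1p>0$ and $\rho_0=1/(\alpha+\frac12)$. Take $\varepsilon$ from the Proposition, and set

$$
\delta=\tfrac13\min(\varepsilon,\kappa),\qquad \frac1\rho=\alpha+\frac12-2\delta,\qquad \frac1{p_1}=\frac1p+\delta .
$$

Then $\rho_0<\rho\le p_1<p$.

Suppose that $\sigma_n=O(n^{-\alpha+\delta})$ uniformly on $\mathcal U^\alpha_{p,q}$. The rearranged coefficients are then $O(n^{-\alpha-1/2+\delta})$, so

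$$
\sum_m|\langle u,\phi_m\rangle|^\rho\le C\|u\|^\rho_{B^\alpha_{p,q}}. \tag{A.25}
$$

By (A.23), $\|\Delta_h^ru_{j,k}\|_p\le C(1+|j|)^rR^{1/2-1/p}\min(1,Rh)^r$. Subadditivity of $p$-th powers gives

$$
\Big\|\sum_k\theta_ku_{j,k}\Big\|_{B^\alpha_{p,q}}\le C(1+|j|)^rR^\kappa\|\theta\|_p .
$$

We use a standard variant of the random-sign test, taking the $\theta_k$ to be independent standard symmetric $p$-stable variables. For real $b_k$, the sum $\sum\theta_kb_k$ has the law of $\|b\|_p\theta_0$. Taking real or imaginary parts therefore gives $\mathbb E|\sum\theta_kb_k|^\rho\ge c\|b\|_p^\rho$ for complex $b$.

Since $\mathbb E|\theta_0|^{p_1}<\infty$, Jensen's inequality also gives

$$
\mathbb E\|\theta\|_p^\rho\le\mathbb E\|\theta\|_{p_1}^\rho\le CR^{\rho/p_1}.
$$

Apply (A.25) to $\sum_k\theta_ku_{j,k}$ and take expectations. We obtain

$$
S_j\le C(1+|j|)^{r\rho}R^{\rho(\kappa+1/p_1)}=C(1+|j|)^{r\rho}R^{1+3\delta\rho}.
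$$

Choose $M$ with $(M-r)\rho>1$. Then (A.24) yields (A.12), contrary to the Proposition. ∎

**Proof of Theorem 4.** Take $p=\rho=\rho_0=3/4$ and the corresponding $\varepsilon$. Choose $\lambda\ge5$ with $1/(2\lambda)\le\varepsilon$.

Suppose that $\sigma_n(\mathbf 1_{[0,a]};\Phi)=O(n^{-\lambda})$ uniformly in $a$. The coefficient sequences of all steps, and hence of all interval indicators, are then bounded in $\ell^{1/\lambda}$. A normalized indicator has coefficients of modulus at most $1$, and $p\ge1/\lambda$. Therefore

$$
\sum_m\big|\langle|E|^{-1/2}\mathbf 1_E,\phi_m\rangle\big|^p\le C|E|^{-1/(2\lambda)}.
$$

Expand $u_{j,k}$ in the Haar basis of a subinterval of $[0,1]$ that contains its support and has length comparable to $1/R$. The coefficient of the constant function is $O(1)$. By (A.23), level $l$ has $2^l$ coefficients of size at most $C(1+|j|)2^{-3l/2}$. Each Haar function is a combination of two normalized indicators, so

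$$
\sum_m|\langle u_{j,k},\phi_m\rangle|^p\le C(1+|j|)^p\sum_{l\ge0}2^{-l/8}(2^lR)^{1/(2\lambda)}\le C(1+|j|)^pR^\varepsilon .
$$

Summing over $k$ gives $S_j\le C(1+|j|)^pR^{1+\varepsilon}$. With $M=4$, inequality (A.24) again yields (A.12), a contradiction. ∎
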